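# A Short Proof for Budgeting with Bounded Multiple-choice Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the knapsack problem in which at most, at least or exactly $a_i$ of the $n_i$ items in each of $k$ disjoint classes must be chosen. The data are nonnegative integers, and arithmetic operations have unit cost. Pisinger showed that the continuous problem on $n$ items can be solved in $O(n\log P+n\log W)$ time, where $P$ and $W$ bound the profits and weights. He also showed that, with equality constraints, some optimal solution has either no fractional variables or two in one class.

We obtain both results from one short argument. A bisection over integers ends with two solutions, one fitting the knapsack and one too heavy, and we exchange items between them until the knapsack is full. The Multiple-choice Knapsack Problem, the tie-breaking rules and the search for an exact rational multiplier are not needed.

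Pisinger's bound $O(c\sum_i n_ia_i+kc^2)$ for the integer problem with capacity $c$ follows from a single recursion, without the term $kc^2$.

**Subject Classification:**
Programming, integer, algorithms: Lagrangian relaxation;
Dynamic programming: Bounded Multiple-choice Knapsack Problem.

## 1 Introduction

Let a set $N$ of $n$ *items* be partitioned into nonempty classes $N_1,\dots,N_k$ of sizes $n_1,\dots,n_k$. Item $j$ has *profit* $p_j$ and *weight* $w_j$. For vectors $v,x$ indexed by $N$ write $v(x)=\sum_j v_jx_j$, and identify a set of items with its 0-1 vector. Given a partition $L,G,E$ of $\{1,\dots,k\}$, the *Budgeting Problem with Bounded Multiple-choice Constraints* (BBMC) is

$$
\begin{array}{ll}
\text{maximize} & p(x)\\
\text{subject to} & w(x)\le c,\\
& \sum_{j\in N_i}x_j\le a_i,\quad i\in L,\\
& \sum_{j\in N_i}x_j\ge a_i,\quad i\in G,\\
& \sum_{j\in N_i}x_j= a_i,\quad i\in E,\\
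& x_j\in\{0,1\},\quad j\in N.
\end{array}\tag{1}
$$

In the *continuous* problem (CBBMC) the last line becomes $0\le x_j\le1$. All data are nonnegative integers, and we may assume $a_i\le n_i$. Let $P$ and $W$ be the largest profit and weight, raised to 2 if they are smaller. Running times count arithmetic operations and comparisons.

Pisinger [11] established three results on this model: the two time bounds collected in his conclusion, and his Proposition 3 on fractional variables. The following theorem contains all three.

**Theorem** For every instance of (1) the following hold, with deterministic algorithms.

(a) An optimal solution to CBBMC can be found, or infeasibility detected, in $O(n\log P+n\log W)$ time.

(b) The solution found has at most two fractional variables, and they lie in one class. If all cardinality constraints are equations, it has zero or two.

(c) An optimal solution to BBMC can be found, or infeasibility detected, in $O(c\sum_{i=1}^k n_ia_i)$ time. In this bound, a value 0 of $c$ or $a_i$ is read as 1.

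When $a_i=1$ and $i\in E$ for every class, (1) is the *Multiple-choice Knapsack Problem* (MCKP), whose continuous version was solved in linear time by Dyer [6] and Zemel [14]. For a single class, linear time follows from Megiddo and Tamir [9]. Cong, Xu and Zhou [4] use levels in line arrangements to compute the continuous optimum as a function of the capacity.

The ideas used below are classical. The optimality test is that of Everett [7]. Stopping a bisection below the spacing of the candidate fractions is familiar from minimum ratio cycles, see Lawler [8]. Exchanges between two Lagrangian optima occur in [11], in Ravi and Goemans [12] and in Berger et al. [1]. Our contribution is to arrange them so that the rest of the machinery in [11] can be dropped.

The only result used without proof is linear-time selection [2], which [11] also uses: *the $a$ largest of $m$ numbers can be found deterministically in $O(m)$ time.*

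Section 2 removes the inequality classes and gives two elementary properties. Section 3 proves (a) and (b), and Section 4 proves (c). Section 5 compares the argument with earlier ones.

## 2 Transformation to equality form

A *null item* has profit and weight zero. For $i\in L$, add $a_i$ null items to $N_i$ and require exactly $a_i$ items from the class, as in [11]. For $i\in G$, add $n_i-a_i$ null items and require exactly $n_i$.

The null items can supply any total between zero and their number, so the original variables have the same feasible values as before. The transformation at most doubles $n$ and leaves $P,W,c$ unchanged. Deleting the null items from a solution creates no fractional variables. Hence it suffices to prove (a) and (b) for

$$
\max\{p(x): x\in X,\ w(x)\le c\},\qquad X=\Big\{x\in[0,1]^N:\ \sum_{j\in N_i}x_j=a_i \text{ for all } i\Big\}.\tag{2}
$$

### 2.1 Properties of top sets

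**Definition 1** A set $A$ with exactly $a_i$ items from each class $N_i$ is *top* for a vector $v$ if $v_r\ge v_s$ whenever $r\in A$ and $s\notin A$ belong to the same class.

A top set is found in $O(n)$ time by one selection in each class. Ties may be broken in any way.

**Proposition 1** If $A$ is top for $v$, then $v(y)\le v(A)$ for all $y\in X$.

**Proof** Class $N_i$ contributes

$$
\sum_{s\in N_i\setminus A}y_s\,v_s-\sum_{r\in N_i\cap A}(1-y_r)\,v_r
$$

to $v(y)-v(A)$. The coefficients in the two sums are nonnegative and have the same total, and each $v_s$ is at most each $v_r$. So the contribution is at most zero. □

Put $v^\lambda=p-\lambda w$ and $M=W^2+1$.

**Proposition 2** Every closed interval $I$ of length $1/M$ contains a point $\lambda$ such that a set which is top for $v^\mu$, for some $\mu\in I$, is also top for $v^\lambda$.

**Proof** Call the numbers $(p_r-p_s)/(w_r-w_s)$ with $w_r>w_s$ *crossings*. They are fractions with denominator at most $W$, so distinct crossings differ by at least $1/W^2>1/M$. Thus $I$ contains at most one crossing. Let $\lambda$ be this crossing, or any point of $I$ if there is none.

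If $v^\mu_r\ge v^\mu_s$ but $v^\lambda_r<v^\lambda_s$, then the two linear functions meet at a crossing in $I$ different from $\lambda$, which is impossible. So every inequality of Definition 1 passes from $\mu$ to $\lambda$. □

## 3 Bisection for the CBBMC

For an integer $t$, let $S(t)$ be a top set for $v^{t/M}$, computed from the integer keys $Mp_j-tw_j$. The algorithm for (2) is as follows.

**step 1** Set $\ell=0$, $u=(P+1)M$, $B=S(\ell)$ and $A=S(u)$. If $w(B)\le c$, return $B$. If $w(A)>c$, report infeasibility and stop.

**step 2** While $u>\ell+1$, compute $S(t)$ for $t=\lfloor(\ell+u)/2\rfloor$. If it has weight at most $c$, set $(u,A)=(t,S(t))$. Otherwise set $(\ell,B)=(t,S(t))$.

**step 3** Within each class, match the items $r\in A\setminus B$ with the items $s\in B\setminus A$ in any way. Starting from $x=A$, take the pairs in turn and replace $r$ by $s$ as long as the weight stays at most $c$. At the first pair that would exceed $c$, set

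$$
x_s=\delta,\qquad x_r=1-\delta,\qquad\text{where}\quad \delta=\frac{c-w(x)}{w_s-w_r},\tag{3}
$$

and return $x$.

**Proof of (a) and (b)** Consider first the two exits in step 1. The set $B$ is top for $p$, so by Proposition 1 it is optimal if it fits. For $r\in A$ and $s\notin A$ in one class we have $(P+1)(w_r-w_s)\le p_r-p_s\le P$, and hence $w_r\le w_s$. So $A$ is top for $-w$, and by Proposition 1 no point of $X$ fits if $A$ does not.

Step 2 maintains $w(A)\le c<w(B)$. Making all the replacements of step 3 would turn $A$ into $B$, so some pair does exceed $c$, and for this pair $0\le\delta<1$. Therefore $x\in X$ and $w(x)=c$. The vector $x$ is integral if $\delta=0$. Otherwise its fractional variables are exactly $x_r$ and $x_s$, which lie in one class.

Since $u=\ell+1$ after step 2, Proposition 2 gives a $\lambda\ge0$ such that both $A$ and $B$ are top for $v^\lambda$. For a matched pair, $A$ gives $v^\lambda_r\ge v^\lambda_s$ and $B$ gives the reverse inequality. So no replacement, whole or partial, changes $v^\lambda(x)$, and $v^\lambda(x)=v^\lambda(A)$. By Proposition 1, every feasible $y$ satisfies

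$$
p(y)=v^\lambda(y)+\lambda w(y)\le v^\lambda(A)+\lambda c=v^\lambda(x)+\lambda w(x)=p(x).\tag{4}
$$

Thus $x$ is optimal.

Step 2 has at most $\lceil\log_2((P+1)M)\rceil=O(\log P+\log W)$ iterations. Each takes $O(n)$ time, as do steps 1 and 3. □

The multiplier $\lambda$ occurs only in the proof. If it is wanted, $v^\lambda(A)=v^\lambda(B)$ gives $\lambda=(p(B)-p(A))/(w(B)-w(A))$. All integers in the computation have $O(\log(n+P+W+c))$ bits.

As an example, take one class with $a_1=2$, capacity $c=13$, and items $(p_j,w_j)=(1,1),(2,4),(3,7),(4,10)$. Here $M=101$, and step 2 ends with $\ell=33$, $u=34$, $A=\{1,2\}$ and $B=\{3,4\}$. Replacing item 1 by item 3, and one third of item 2 by item 4, gives the optimum $x=(0,\frac23,1,\frac13)$. The multiplier $\frac13$, at which all four items tie, is never tried.

## 4 Dynamic programming for the integer BBMC

We work directly with (1) and use the ordinary recursion for a knapsack with a cardinality constraint. The only change from [11] is that the table of a class starts from the final table of the preceding class. The tables then need not be combined afterwards.

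**Proof of (c)** For $d=0,\dots,c$, let $g_i(d)$ be the largest profit of a subset of $N_1\cup\dots\cup N_i$ that has weight at most $d$ and satisfies the first $i$ cardinality constraints. Define $f^i_{h,\alpha}(d)$ in the same way, but allow only the first $h$ items of $N_i$ and put $\alpha$ in place of $a_i$. The value is $-\infty$ if no such subset exists, in particular for $d<0$.

By definition $g_0(d)=0$ for $d\ge0$, $g_i=f^i_{n_i,a_i}$, and for $\alpha=0,\dots,a_i$,

$$
f^i_{0,\alpha}=\begin{cases}g_{i-1}&\text{if }\alpha=0\text{ or }i\in L,\\-\infty&\text{otherwise,}\end{cases}
\qquad
f^i_{h,-1}=\begin{cases}f^i_{h,0}&\text{if }i\in G,\\-\infty&\text{otherwise.}\end{cases}
$$

The $h$-th item $j$ of $N_i$ is either omitted or chosen, so

$$
f^i_{h,\alpha}(d)=\max\{f^i_{h-1,\alpha}(d),\ f^i_{h-1,\alpha-1}(d-w_j)+p_j\}.\tag{5}
$$

There are $(c+1)\sum_i n_i(a_i+1)$ applications of (5), each taking constant time. The problem is infeasible if $g_k(c)=-\infty$. Otherwise $g_k(c)$ is the optimal value, and tracing (5) backwards gives a solution. □

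## 5 Comparison with earlier proofs

The only earlier derivation of (a) for general classes that we know is in [11]. It replaces each class by the sums of its $a_i$-subsets, which gives an MCKP. It applies two propositions of Sinha and Zoltners [13] to that problem and translates the result back to obtain (b). Its algorithm must then hit the optimal multiplier exactly. To do so it alternates bisection with a library routine for finding small rationals, and it tests each candidate with both the lightest and the heaviest top set.

None of these steps occurs above. Proposition 2 makes the two sets left by the bisection top for one multiplier, and the single exchange pass both produces the solution and proves (b). The proof uses neither the LP duality theorem nor monotonicity of $w(S(t))$. It also needs no assumption excluding infeasible or trivial instances.

The general-purpose Lagrangian argument does not give the theorem at full strength. It separates the breakpoints of $\max_{y\in X}v^\lambda(y)$ by bounding their denominators by $nW$, which yields $O(n\log(nPW))$ time. It then takes a convex combination of two whole solutions, which may have many fractional variables. Comparing two items at a time avoids both losses.

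For the mere existence of a solution as in (b), counting the tight constraints at a vertex is also a short proof; see Caprara et al. [3] for one class. That count does not find the solution. Here (b) is read directly from (3), with no separate argument.

For the integer problem, [11] builds a table for each class and then combines the tables, which costs the extra $kc^2$. The dynamic programs of Patel, Khan and Louis [10], and of Doron-Arad, Kulik and Shachnai [5] for the more general laminar constraints, also combine separately built tables. Carrying one table through the classes is a standard device, and we claim no novelty for it.

## 6 Conclusion

For nonnegative integer data, the bound $O(n\log P+n\log W)$ for the continuous problem and the structure of its solution follow from one bisection and one exchange pass. The integer problem is solved in $O(c\sum_i n_ia_i)$ time by one recursion. These are worst-case results. We have made no computational experiments, and we make no claim about practical speed relative to the expanding-core algorithm of [11].
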